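# Nuclear and Spectral Medians of Three Matrices Are as Hard as Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix median minimizes the sum of the distances to given matrices. For the Frobenius norm, this sum can be minimized to high accuracy in nearly linear time. We show that for the nuclear and the spectral norm, three symmetric matrices of variable order already carry the full difficulty of semidefinite programming with bounded unknowns. This holds in two senses.

First, approximate minimization of the sum is equivalent to the approximate solution of linear matrix inequalities, under reductions that increase the order by a constant factor and lose polynomially in accuracy. The same is true for generalized medians of two matrices, for the nearest matrix in a Loewner interval, and for the upper bound of least trace of three matrices.

Second, computing the entries of some median of three rational matrices of spectral norm at most 2 up to an error of $10^{-3}$ is polynomial-time equivalent to *exact* semidefinite feasibility with bounded unknowns.

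## 1 Introduction

The median of three numbers is found by comparing them, and the median of three points in a Euclidean space by Torricelli's construction. For many points there is no such construction, but Cohen, Lee, Miller, Pachocki and Sidford [3] minimize the sum of distances in nearly linear time, with polylogarithmic dependence on the accuracy.

Matrix medians were introduced for filtering tensor-valued images in [15] and computed by semidefinite programming in [16]. Setzer, Steidl and Teuber [11] studied the generalized median problem, which for unit weights is the minimization of

$$E(X):=\frac{\lambda}{2}\|X-F\|_{\mathcal F}^2+\sum_{i=1}^M\|X-P_i\|_\bullet,\qquad\lambda\ge0. \tag{1}$$

Here $\bullet\in\{*,\mathcal F,2\}$ stands for the nuclear, Frobenius or spectral norm. They replaced semidefinite programming by splitting methods that need only singular value decompositions. They also used that Frobenius medians, and spectral medians of symmetric $2\times2$ matrices, reduce to vector medians. This raises the question whether matrix medians are in general closer to vector medians or to arbitrary semidefinite programs. We are not aware of an earlier hardness result for them.

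We answer this question for matrices of variable order. If (1) has at most two terms, it is minimized by a data matrix or by one singular value decomposition [11, Proposition 2.2]. With three terms and $\bullet\in\{*,2\}$, its approximate minimization is as hard as solving any linear matrix inequality of the same order with a bounded solution. Our reduction also covers the optimal success probability for discriminating three quantum states. For two states this probability is given by Helstrom's formula [7], while no formula is known for three [14].

The experiments in [11] measure the error in the entries of the median, with tolerance $10^{-3}$. We show that meeting this criterion for three matrices is equivalent to deciding exactly whether a bounded semidefinite program is feasible. To our knowledge, no polynomial-time algorithm is known for this problem, cf. [10, 13].

The closest earlier results concern other problems. Two-commodity flow is equivalent to linear programming by Itai [9], and under nearly linear time reductions by Ding, Kyng and Zhang [4]. Etessami and Yannakakis [5] showed that getting close to an exact Nash equilibrium is at least as hard as the sum-of-square-roots problem. We borrow their strategy of amplifying a doubly exponentially small quantity, and our amplifier is modelled on an example of Sturm [12]. The encoding of a linear operator by four subspaces is classical [6].

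Section 2 relates medians of three matrices to intersections of three intervals in the Loewner order. Section 3 treats approximate minimization, and Section 4 the approximation of the median itself. Conclusions follow in Section 5. One estimate is proved in the appendix.

## 2 Medians and Loewner Intervals

Let $\mathrm{Sym}_d$ be the space of real symmetric $d\times d$ matrices with the trace inner product and the Loewner order $\preceq$. A scalar in a matrix expression denotes that multiple of the identity, and $|\xi|$ is the Euclidean norm. All data in (1) are symmetric, and we minimize over symmetric $X$. This is no restriction, since passing to the symmetric part does not increase $E$. In this section, $\lambda=0$ and $M=3$.

A *system* consists of three intervals $[L_i,U_i]:=\{W:L_i\preceq W\preceq U_i\}$ in $\mathrm{Sym}_d$ with $L_i\preceq U_i$. For $\eta\ge0$, we call $W$ an *$\eta$-solution* if

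$$L_i-\eta\preceq W\preceq U_i+\eta,\qquad i=1,2,3.$$

For the nuclear norm, we use three plane reflections whose sum is zero. To obtain rational entries, we place the plane in $\mathbb R^3$. For $\{i,j,l\}=\{1,2,3\}$ put

$$\Pi:=I-\tfrac13\mathbf 1\mathbf 1^T,\quad \Pi_i^-:=\tfrac12(e_j-e_l)(e_j-e_l)^T,\quad \Pi_i^+:=\Pi-\Pi_i^-,\quad S_i:=\Pi_i^+-\Pi_i^-.$$

Then $\Pi_i^+$ and $\Pi_i^-$ are mutually orthogonal projections of rank one, and

$$\sum_iS_i=0,\qquad\langle\Pi,S_i\rangle=0,\qquad\langle S_i,S_i\rangle=2,\qquad\langle S_i,S_j\rangle=-1\quad(i\ne j). \tag{2}$$

**Proposition 2.1. (Nuclear norm)** *For a given system, let $P_i:=\Pi_i^+\otimes L_i+\Pi_i^-\otimes U_i$ and $c:=\sum_i\operatorname{tr}(U_i-L_i)$. Let $\bullet=*$.*

i) *We have $E\ge c$. If $W$ is an $\eta$-solution, then $E(\Pi\otimes W)\le c+12d\eta$.*

ii) *If $E(X)\le c+\varepsilon$ with $0\le\varepsilon\le1$, then $W:=\frac12(X_{22}-X_{23}-X_{32}+X_{33})$ is a $20\sqrt{\varepsilon(c+1)}$-solution. Here $X_{jl}$ are the $d\times d$ blocks of $X$.*

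**Proof:** i) We have $\|X-P_i\|_*\ge\langle S_i\otimes I,X-P_i\rangle$, and by (2) the right-hand sides add up to $c$. Moreover,

$$\|\Pi\otimes W-P_i\|_*=\|W-L_i\|_*+\|U_i-W\|_*\le\operatorname{tr}(U_i-L_i)+4d\eta.$$

ii) Put $\rho:=\sqrt{\varepsilon(c+1)}$ and fix $i$. Split $X-P_i=Y_+-Y_-$ into its positive and negative part, and let $R_\pm:=\Pi_i^\pm\otimes I$. Then

$$\langle I-R_+,Y_+\rangle+\langle I-R_-,Y_-\rangle\le\|X-P_i\|_*-\langle S_i\otimes I,X-P_i\rangle\le\varepsilon.$$

Since $\|Y_\pm\|_2\le c+1$, we get $\|(I-R_\pm)Y_\pm\|_{\mathcal F}\le\rho$, and hence $\|Y_\pm-R_\pm Y_\pm R_\pm\|_{\mathcal F}\le2\rho$. Thus $X$ has Frobenius distance at most $4\rho$ from

$$X^{(i)}:=P_i+R_+Y_+R_+-R_-Y_-R_-=\Pi\otimes A_i+S_i\otimes B_i,$$

where $A_i+B_i\succeq L_i$ and $A_i-B_i\preceq U_i$. For $j\ne i$, (2) gives

$$(8\rho)^2\ge\|X^{(i)}-X^{(j)}\|_{\mathcal F}^2\ge2\|B_i\|_{\mathcal F}^2+2\|B_j\|_{\mathcal F}^2+2\langle B_i,B_j\rangle\ge\|B_i\|_{\mathcal F}^2.$$

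With $f:=(e_2-e_3)/\sqrt2$ we have $W=(f\otimes I)^TX(f\otimes I)$. So $W$ is within $4\rho$ of $A_i+(f^TS_if)B_i$, and therefore within $20\rho$ of both matrices $A_i\pm B_i$. □

For the spectral norm, suppose that the system is written as

$$L_i=C_i-(I-B_i^TB_i),\qquad U_i=C_i+(I-B_i^TB_i),\qquad B_i\in\mathbb R^{d_i,d},\quad d_i\ge1. \tag{3}$$

Note that $B_i^TB_i\preceq I$. Let $H_0:=\mathbb R^d$ and $H_i:=\mathbb R^{d_i}$. On $H_0\oplus H_1\oplus H_2\oplus H_3$ we define $P_i$ as the direct sum of

$$\begin{pmatrix}C_i&B_i^T\\B_i&0\end{pmatrix}\text{ on }H_0\oplus H_i,\qquad I\text{ on }H_{i+1},\qquad-I\text{ on }H_{i+2},$$

where the indices $1,2,3$ are read cyclically.

**Proposition 2.2. (Spectral norm)** *For these matrices and $\bullet=2$, the following holds.*

i) *We have $E\ge3$. If $W$ is an $\eta$-solution, then $E(W\oplus0)\le3+3\eta$.*

ii) *If $E(X)\le3+\varepsilon$ with $0\le\varepsilon\le1$, then the block $W$ of $X$ on $H_0$ is a $10\sqrt\varepsilon$-solution.*

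**Proof:** Any two of the $P_i$ have distance at least 2, so $E\ge3$. By Schur complements, we have for $t\ge1$

$$\left\|\begin{pmatrix}W-C_i&-B_i^T\\-B_i&0\end{pmatrix}\right\|_2\le t\quad\Longleftrightarrow\quad\pm(W-C_i)\preceq t-t^{-1}B_i^TB_i. \tag{4}$$

Taking $t=1+\eta$ proves i).

In ii), each of the three distances is at most $1+\varepsilon$. A unit vector $\xi\in H_i$ therefore satisfies $|X\xi\pm\xi|\le1+\varepsilon$, so $|X\xi|\le2\sqrt\varepsilon$ by the parallelogram law. Hence the block of $X$ on $H_0\oplus H_i$ is within $4\sqrt\varepsilon$ of $W\oplus0$, and the conditions in (4) hold with $t=1+5\sqrt\varepsilon$. Finally, $t-t^{-1}B_i^TB_i\preceq I-B_i^TB_i+2(t-1)$. □

## 3 Approximate Minimization

### 3.1 The Equivalence Theorem

We consider linear matrix inequalities in unknowns $X_j\in\mathrm{Sym}_{n_j}$ of the form

$$\mathcal A(X):=C+\sum_{k=1}^K\big(A_k^TX_{j(k)}B_k+B_k^TX_{j(k)}A_k\big)\succeq0, \tag{5}$$

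where $C\in\mathrm{Sym}_{n_0}$ and $A_k,B_k\in\mathbb R^{n_{j(k)},n_0}$. We call $n:=n_0+\sum_kn_{j(k)}$ the *order* of (5). Several inequalities are merged by a direct sum, and a rectangular unknown is an off-diagonal block of a symmetric one. The standard form with scalar unknowns is covered by spending one term on each nonzero coefficient. Then each $A_k$ and $B_k$ has a single nonzero entry.

Let $0<\varepsilon\le\frac12$, and let $R\ge1$ bound the absolute values of all entries of the data. Our reference problem is the following.

- **(LMI)** Given that (5) has a solution with all $\|X_j\|_2\le1$, find $X$ with $\mathcal A(X)\succeq-\varepsilon$.

Other bounds on the unknowns are handled by scaling, and a linear objective by bisection. We compare (LMI) with six problems for symmetric data of order $n$, where $\bullet\in\{*,2\}$.

- **(MED$_\bullet$)** For $\lambda=0$ and $M=3$, find $X$ with $E(X)\le\min E+\varepsilon$.
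- **(GEN$_\bullet$)** Do the same for $\lambda=1$ and $M=2$.
- **(NEAR)** For $P_1\preceq P_2$ and $q(X):=\frac12\|X-F\|_{\mathcal F}^2$, find $X\in[P_1-\varepsilon,P_2+\varepsilon]$ with $q(X)\le\min_{[P_1,P_2]}q+\varepsilon$.
- **(MAX)** Find $X\succeq P_1,P_2,P_3$ whose trace is minimal up to $\varepsilon$.

Fix $\omega>2$ such that $n\times n$ matrices can be multiplied with $\mathcal O(n^\omega)$ arithmetic operations.

**Theorem 3.1.** i) *An instance of (LMI) can be transformed by $\mathcal O(n^\omega)$ rational operations into an instance of any of the six problems. The new instance has order $\mathcal O(n)$, and its entries and inverse accuracy are bounded by $(nR/\varepsilon)^{\mathcal O(1)}$. Every solution of it yields a solution of (LMI), each entry of which is a linear combination of $\mathcal O(1)$ entries of the former.*

*If the rows of all $A_k,B_k$ have $\mathcal O(1)$ nonzero entries and $C$ has $N$, then the new data have $\mathcal O(n+N)$ nonzero entries and are computed with $\mathcal O(n+N)$ operations.*

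ii) *Let $a\ge\omega$. If one of the seven problems can be solved with $n^a\operatorname{polylog}(nR/\varepsilon)$ arithmetic operations, then so can all of them.*

In particular, a median algorithm that needs only polylogarithmically many matrix products and singular value decompositions would give such an algorithm for every instance of (LMI). For comparison, (5) may have about $n^2$ scalar unknowns, and the bound for the interior point method of [8] is then at least $n^{2\omega}$.

The proof occupies the rest of this section. Whenever we need a rational upper bound for a spectral norm, we can use $1+\|\cdot\|_{\mathcal F}^2$.

### 3.2 Reduction to One Rotation-Invariant Matrix

We start with a quantitative form of Finsler's lemma, which extends an inequality from a subspace to the whole space.

**Lemma 3.2.** *Let $G$ have a left inverse $G^-$, and let $g\ge\|G\|_2$. For symmetric $\Lambda$ and $\delta>0$ put*

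$$\operatorname{Ext}(G,\Lambda,\delta):=(G^-)^T(\Lambda-\delta)G^--(3+9g^2/\delta)(I-GG^-)^T(I-GG^-).$$

*Then $G^T\operatorname{Ext}(G,\Lambda,\delta)G=\Lambda-\delta$. Every symmetric $D$ with $\|D\|_2\le3$ and $G^TDG\succeq\Lambda$ satisfies $D\succeq\operatorname{Ext}(G,\Lambda,\delta)$.*

**Proof:** The identity follows from $(I-GG^-)G=0$. Write a vector as $\zeta=G\xi+r$ with $\xi=G^-\zeta$. Then $\zeta^TD\zeta\ge\xi^T\Lambda\xi-6g|\xi||r|-3|r|^2$, and $6g|\xi||r|\le\delta|\xi|^2+9g^2|r|^2/\delta$. □

**Lemma 3.3.** *From an instance of (LMI) one can construct matrices $L,U\in\mathrm{Sym}_\nu$ with $\nu=4n$, a number $\tau\in(0,1)$, and an orthogonal matrix $Q$ which up to a permutation is a direct sum of plane rotations, such that the following holds.*

i) *There is a symmetric $Z^\circ$ with $\|Z^\circ\|_2\le1$, $\operatorname{tr}Z^\circ=0$, $Q^TZ^\circ Q=Z^\circ$, $Z^\circ\succeq L$ and $-U\preceq Z^\circ\preceq U$.*

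ii) *Let $Z\in\mathrm{Sym}_\nu$ satisfy $\|Z-Q^TZQ\|_{\mathcal F}\le\tau$ and $Z\succeq L-\tau$. Suppose further that*

$$\text{(a)}\ \ Z\preceq U+\tau\qquad\text{or}\qquad\text{(b)}\ \ Z\succeq-U-\tau\ \text{ and }\ \operatorname{tr}Z\le\tau.$$

*Then prescribed diagonal blocks of $Z$ solve (LMI).*

**Proof:** 1. Add to (5) a first term with $A_1=I$, $B_1=0$ and a new unknown of order $n_0$. This does not change $\mathcal A$, and now $\sum_kn_{j(k)}=n$. Arrange the terms that share an unknown in a cycle, and let $k'$ be the successor of $k$.

Consider block diagonal matrices $D=\bigoplus_k(X_k^+\oplus X_k^-)\in\mathrm{Sym}_{2n}$ with $X_k^\pm\in\mathrm{Sym}_{n_{j(k)}}$. Let $G_1$ have the row blocks $A_k\pm B_k$ at the positions $(k,\pm)$. Let $G_2,G_3$ be the matrices of zeros and ones with

$$G_2^TDG_2=\bigoplus_k(X_{k'}^++X_k^-),\qquad G_3^TDG_3=\bigoplus_k(X_k^++X_k^-).$$

Each $G_i$ has a left inverse that selects coordinates, and $\|G_i\|_2\le g:=3Rn$. Set

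$$\delta:=\frac{\varepsilon}{4Kng^2},\qquad\tau:=\frac{\delta}{5Kg^2},$$

$$L:=\operatorname{Ext}(G_1,-2C,\delta)\oplus\operatorname{Ext}(G_2,0,\delta),\qquad U:=\big(-\operatorname{Ext}(G_3,0,\delta)\big)\oplus I.$$

Let $\Gamma,\Sigma$ be the diagonal matrices equal to $\cos\vartheta_\ell$ and $\sin\vartheta_\ell$ on the $\ell$-th of the $2K$ blocks of $D$, where $\vartheta_\ell:=2\arctan\frac{\ell}{2K}$. Their entries are rational. We put

$$Q:=\begin{pmatrix}\Gamma&-\Sigma\\\Sigma&\Gamma\end{pmatrix}.$$

2. For a tuple $X$, let $D(X)$ have the blocks $X_k^\pm=\pm X_{j(k)}$. Then

$$G_1^TD(X)G_1+2C=2\mathcal A(X),\qquad G_2^TD(X)G_2=G_3^TD(X)G_3=0.$$

If $X$ is the promised solution, Lemma 3.2 shows that $Z^\circ:=D(X)\oplus D(X)$ satisfies i).

3. Let $Z$ be as in ii), and let $\bar Z$ be its orthogonal projection onto the matrices commuting with $Q$. Then $\bar Z$ is symmetric and has the same trace as $Z$. The angles $\pm\vartheta_\ell$ lie in $[-\pi/2,\pi/2]$ and differ by at least $1/(2K)$. Hence distinct eigenvalues of $Q$ differ by at least $1/(4K)$, and diagonalizing $Q$ gives

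$$\|Z-\bar Z\|_{\mathcal F}\le4K\tau.$$

Since $\bar Z$ commutes with $Q+Q^T$ and with $Q-Q^T$, its two diagonal blocks of order $2n$ are equal to the same block diagonal matrix $D$. By Lemma 3.2 and the choice of $\tau$,

$$G_1^TDG_1+2C\succeq-2\delta,\qquad G_2^TDG_2\succeq-2\delta.$$

In case (a), we also have $G_3^TDG_3\preceq2\delta$. In case (b), we have $G_3^TDG_3\succeq-2\delta$ and $\operatorname{tr}(G_3^TDG_3)=\operatorname{tr}D\le\delta$. In both cases, $G_3^TDG_3\preceq2n\delta$.

Consequently, each cyclic sequence $X_k^+,-X_k^-,X_{k'}^+,-X_{k'}^-,\dots$ is increasing up to an error of $2n\delta$ per step. Going around the cycle, we see that any two of its members differ by at most $4Kn\delta$ in the spectral norm.

For each $j$, choose $k$ with $j(k)=j$, and let $X_j$ be the first diagonal block of $Z$ at position $(k,+)$. Then $\|D-D(X)\|_2\le5Kn\delta$, so

$$2\mathcal A(X)\succeq-2\delta-5Kng^2\delta\succeq-2\varepsilon.\qquad\square$$

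### 3.3 Medians of Three Matrices

Two intervals suffice to enforce the invariance under $Q$. Let $\sigma:=\tau/(16\nu)$. For an orthogonal matrix $O$ put

$$\Theta_O:=\frac12\begin{pmatrix}I&O^T\\O&I\end{pmatrix},\qquad M_O:=\sigma\Theta_O+\sigma^{-1}\Theta_{-O}.$$

Thus $\Theta_O$ is the orthogonal projection onto the graph of $O$, and $\Theta_O+\Theta_{-O}=I$.

**Proposition 3.4.** *The system*

$$[-M_I,\,M_Q],\qquad[-M_{-I},\,M_{-Q}],\qquad[(-I)\oplus L,\ I\oplus U] \tag{6}$$

*has a $0$-solution. For every $\sigma$-solution $W$, the block $Z:=W_{22}$ satisfies the assumptions of Lemma 3.3 ii).*

**Proof:** Let $W^\circ:=(-Z^\circ)\oplus Z^\circ$. For $O\in\{\pm I,\pm Q\}$, its quadratic form vanishes on the graphs of $O$ and $-O$. Hence

$$|\zeta^TW^\circ\zeta|\le2|\Theta_O\zeta||\Theta_{-O}\zeta|\le\zeta^TM_O\zeta,$$

and $W^\circ$ lies in all three intervals.

Now let $W$ be a $\sigma$-solution. Test the first two lower bounds with $(\xi,\pm\xi)$ and average. Do the same for the first two upper bounds with $(\xi,\pm Q\xi)$. This gives

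$$W_{11}+Z\succeq-4\sigma,\qquad W_{11}+Q^TZQ\preceq4\sigma.$$

Thus $Z-Q^TZQ\succeq-8\sigma$. This matrix has trace zero, so its nuclear norm is at most $16\nu\sigma=\tau$. The third interval gives the remaining conditions. □

By Proposition 2.1, a solution of (MED$_*$) with accuracy $\sigma^2/(400(c+1))$ yields a $\sigma$-solution of (6), and hence a solution of (LMI).

For the spectral norm, we approximate the intervals $[L_i,U_i]$ of (6) by intervals of the form (3). Put $\Delta_i:=\frac12(U_i-L_i+\sigma)$, choose $\alpha\in(0,1]$ with $\alpha\|\Delta_i\|_2^2\le2\sigma$ for all $i$, and set

$$C_i:=\tfrac\alpha2(L_i+U_i),\qquad B_i:=I-\tfrac\alpha2\Delta_i.$$

Then $\frac\alpha2(U_i-L_i)\preceq I-B_i^2\preceq\alpha\Delta_i$. So $\alpha W^\circ$ solves the system (3), and every $\frac{\alpha\sigma}2$-solution of (3), divided by $\alpha$, is a $\sigma$-solution of (6). By Proposition 2.2, it suffices to solve (MED$_2$) with accuracy $(\alpha\sigma/20)^2$.

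### 3.4 Maxima, Nearest Matrices and Generalized Medians

Here fewer inequalities are available, and the objective has to enforce the invariance. For $S\in\mathrm{Sym}_{2\nu}$ let

$$h(S):=\operatorname{tr}(S_{11}-S_{12}-S_{21}+S_{22}).$$

If $S=(A\ B)^T(A\ B)\succeq0$, then $h(S)=\|A-B\|_{\mathcal F}^2$, as in the definition of the Bures distance [2]. Expanding $A^TA-B^TB$ shows that

$$\|S_{11}-S_{22}\|_{\mathcal F}\le h(S)+2\sqrt{h(S)\|S_{ll}\|_2},\qquad l=1,2. \tag{7}$$

Let $\beta\ge\max\{1,\|L\|_2,\|U\|_2\}$. In this subsection, $\mu:=\tau/(110\nu\beta)$ and $\sigma:=\mu^4$. Define isometries $V_i:\mathbb R^{2\nu}\to\mathbb R^{3\nu}$ by

$$V_1(\xi,\xi'):=(\xi,\xi',0),\qquad V_2(\xi,\xi'):=(0,\xi,\xi'),\qquad V_3(\xi,\xi'):=(Q\xi',0,\xi).$$

Put $V_i^\pm\xi:=V_i(\xi,\pm\xi)$ and $V_0\xi:=(0,\xi,0)$. With the $2\times2$ matrix $J$ of ones, let

$$h_i(W):=h(V_i^TWV_i),\qquad N_i(\Lambda):=\operatorname{Ext}(V_i,J\otimes\Lambda,\sigma),$$

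where we use the left inverse $V_i^T$ and $g=1$.

Let $W^\circ\in\mathrm{Sym}_{3\nu}$ have all blocks equal to $Z^\circ$, except for $W^\circ_{13}=(W^\circ_{31})^T=QZ^\circ$. Then $\|W^\circ\|_2\le3$ and $V_i^TW^\circ V_i=J\otimes Z^\circ$, so $h_i(W^\circ)=0$. For any $W\in\mathrm{Sym}_{3\nu}$ and $Z:=W_{22}$,

$$\|Z-Q^TZQ\|_{\mathcal F}\le\|W_{11}-Z\|_{\mathcal F}+\|Z-W_{33}\|_{\mathcal F}+\|W_{33}-Q^TW_{11}Q\|_{\mathcal F}. \tag{8}$$

**Reduction to (MAX).** Let $(\Lambda_1,\Lambda_2,\Lambda_3):=(L,-U,-I)$ and

$$G:=(V_1^-,\ V_2^-,\ V_3^-,\ \mu V_0),\qquad P_i:=G^TN_i(\Lambda_i)G.$$

By Lemma 3.2, $G^TW^\circ G$ is an upper bound of the $P_i$, and its trace is zero. A solution $X$ with accuracy $\sigma$ therefore has $\operatorname{tr}X\le\sigma$.

The matrix $G$ is surjective. With $G^+:=G^T(GG^T)^{-1}$, the matrix $W:=(G^+)^TXG^+$ satisfies $W\succeq N_i(\Lambda_i)$. Since the form of $X$ is nonnegative on $\ker G$,

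$$\sum_ih_i(W)+\mu^2\operatorname{tr}Z=\operatorname{tr}(G^TWG)\le\operatorname{tr}X\le\sigma.$$

The matrices $S^{(i)}:=V_i^TWV_i-J\otimes\Lambda_i+\sigma$ are positive semidefinite. It follows that $Z\succeq L-\sigma$, that $Z\succeq-U-\sigma$, and that

$$0\le\sum_ih(S^{(i)})\le7\nu\mu^4-\mu^2\operatorname{tr}Z.$$

Hence $\operatorname{tr}Z\le7\nu\mu^2\le\tau$. Together with $Z\succeq-2\beta$, this gives $\|Z\|_2\le2\nu\beta$ and $h(S^{(i)})\le9\nu\beta\mu^2$.

Now $S^{(1)}$ and $S^{(2)}$ each have a diagonal block of norm at most $4\nu\beta$. By (7), the first two terms on the right of (8) are each at most $21\nu\beta\mu\le1$. Then the block $W_{33}+1+\sigma$ of $S^{(3)}$ also has norm at most $4\nu\beta$, and the third term obeys the same bound. So Lemma 3.3 ii) applies with condition (b).

**Reduction to (NEAR).** This time let $G:=(V_3^-,\ \mu V_3^+,\ \mu^2V_0)$. This square matrix has orthogonal columns, and $\|G^{-1}\|_2=\mu^{-2}$. Put

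$$P_1:=G^TN_1(L)G,\qquad P_2:=-G^TN_2(-U)G.$$

Substitute $X=G^TWG$, and define $F$ by $\langle F,X\rangle=h_2(W)-h_1(W)$. Up to an additive constant, $q(X)$ then equals

$$\psi(W):=h_1(W)-h_2(W)+\tfrac12\|G^TWG\|_{\mathcal F}^2.$$

By Lemma 3.2, $G^TW^\circ G\in[P_1,P_2]$. The blocks of this matrix at $(1,1)$ and $(1,2)$ vanish. Those at $(2,2),(1,3),(2,3),(3,3)$ have norms at most $4\mu^2,2\mu^2,2\mu^2,\mu^2$. Hence $\psi(W^\circ)\le17\nu\sigma$.

A solution of (NEAR) with accuracy $\sigma^2$ thus gives $W$ with $\psi(W)\le18\nu\sigma$ and

$$S^{(1)}:=V_1^TWV_1-J\otimes L+2\sigma\succeq0,\qquad S^{(2)}:=J\otimes U+2\sigma-V_2^TWV_2\succeq0.$$

Therefore $L-2\sigma\preceq Z\preceq U+2\sigma$ and

$$h(S^{(1)})+h(S^{(2)})+\tfrac12\|G^TWG\|_{\mathcal F}^2\le26\nu\mu^4.$$

Each $S^{(i)}$ has a diagonal block of norm at most $6\beta$. By (7), the first two terms on the right of (8) are each at most $51\nu\beta\mu$. The matrix in the third term is the symmetric part of $(V_3^-)^TWV_3^+$, whose Frobenius norm is at most $\sqrt{26\nu}\,\mu$. So Lemma 3.3 ii) applies with condition (a).

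**Reduction of (NEAR) to (GEN$_\bullet$).** Let $\hat q:=\min_{[P_1,P_2]}q$ and $\lambda:=\varepsilon/(1+q(P_1))$. Let $v(X)$ be the least $v\ge0$ with $X\in[P_1-v,P_2+v]$. Every $X$ with

$$\lambda q(X)+v(X)\le\lambda\hat q+\lambda\varepsilon \tag{9}$$

solves (NEAR).

The sum $\|X-P_1\|_*+\|X-P_2\|_*$ is at least $\operatorname{tr}(P_2-P_1)+v(X)$, with equality on $[P_1,P_2]$. So for the nuclear norm, minimizing (1) up to $\lambda\varepsilon$ gives (9).

For the spectral norm, take $r\ge\|P_2-P_1\|_2$ and replace the data $P_1,P_2,F$ by

$$(P_1+r)\oplus(r-P_2)\oplus r,\qquad(P_2-r)\oplus(-P_1-r)\oplus(-r),\qquad F\oplus(-F)\oplus0,$$

where the last blocks have order one. Deleting the off-diagonal blocks of the argument does not increase $E$. The map $X_1\oplus X_2\oplus x\mapsto-(X_2\oplus X_1\oplus x)$ leaves $E$ invariant. By convexity, we may therefore replace an approximate minimizer by $X\oplus(-X)\oplus0$ with $X=\frac12(X_1-X_2)$. At this point, $E$ equals

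$$2\lambda q(X)+2\max\{\|X-P_1-r\|_2,\ \|P_2-X-r\|_2,\ r\}.$$

The maximum is at least $r+v(X)$, with equality on $[P_1,P_2]$, so (9) follows again. For both norms, multiplying the data and the accuracy by $\lambda$ turns the parameter into 1.

### 3.5 Completion of the Proof

**Proof of Theorem 3.1:** i) The reductions were given above. Their parameters, and the inverses of these, are bounded by $(nR/\varepsilon)^{\mathcal O(1)}$. The only general matrix product occurs in $\operatorname{Ext}(G_1,-2C,\delta)$. Under the sparsity assumption, it is a sum of $\mathcal O(n)$ outer products of vectors with $\mathcal O(1)$ nonzero entries. All other factors, including those used for decoding, are up to permutations direct sums of blocks of bounded size. This gives the stated bounds.

ii) It remains to solve the six problems with an algorithm for (LMI). We use the standard equivalences

$$\begin{aligned}\|X\|_2\le t&\iff t\succeq\pm X,\\\|X\|_*\le t&\iff\exists Y:\ Y\succeq\pm X,\ \operatorname{tr}Y\le t,\\\|X\|_{\mathcal F}^2\le t&\iff\exists Y:\ \begin{pmatrix}Y&X\\X&I\end{pmatrix}\succeq0,\ \operatorname{tr}Y\le t.\end{aligned}$$

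Let $T:=\operatorname{diag}(1,\dots,n)$. Then $\operatorname{tr}Y\le t$ holds if and only if there are $y\in\mathbb R^n$ and $B\in\mathbb R^{n,n}$ with

$$\operatorname{diag}(y)+T(B-B^T)-(B-B^T)T\succeq Y,\qquad\sum_ry_r\le t.$$

For one direction, take traces. For the other, take $y_r=Y_{rr}$ and a strictly lower triangular $B$ with $B_{rs}=Y_{rs}/(r-s)$.

Thus, for each of the six problems, a bound on the objective is an inequality (5) of order $\mathcal O(n)$. At the optimum, all unknowns can be chosen of norm $(nR)^{\mathcal O(1)}$. A violation $\eta\le1$ of the inequality raises the bound on the objective by at most $(nR)^{\mathcal O(1)}\eta$. For (MAX), we restore feasibility by adding $\eta I$.

Now bisect on the objective. At each level, run the (LMI) algorithm with accuracy $\eta$ for its allotted time, and test whether its output satisfies $\mathcal A(X)+2\eta\succ0$. Block elimination does this with $\mathcal O(n^\omega)$ operations. If the test fails, the level is below the optimum. If it succeeds, we have a point that nearly attains the level. Hence $\mathcal O(\log(nR/\varepsilon))$ levels suffice. □

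**Remark 3.5. (Three quantum states)** After a common shift and scaling, the $P_i$ in (MAX) are positive definite with total trace one. The minimal trace is then the optimal success probability for discriminating the states $P_i/\operatorname{tr}P_i$ with prior probabilities $\operatorname{tr}P_i$, see [17]. In our construction, the minimal trace before this normalization is at most $0$ if (5) has a solution in the unit ball. It exceeds $\sigma$ if $\mathcal A(X)\succeq-\varepsilon$ has no solution. So the success probability, computed to accuracy $(\varepsilon/(nR))^{\mathcal O(1)}$, distinguishes these two cases.

## 4 Approximation of the Median Itself

A matrix with a nearly minimal value of $E$ need not be close to a median. We now turn to the distance from a median. We work in the Turing model, again with $\lambda=0$ and $M=3$. The reference problem is now exact.

- **(FEAS)** Given rational $A_1,\dots,A_m\in\mathrm{Sym}_n$, decide whether there is a nonzero $Y\succeq0$ with $\langle A_j,Y\rangle=0$ for all $j$.

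This is the feasibility problem for rational linear matrix inequalities with given bounds on the unknowns. In one direction, normalize $\operatorname{tr}Y=1$. In the other, include the bounds in the inequality and homogenize it. The resulting rational subspace of matrices contains a nonzero positive semidefinite element exactly if the inequality is feasible. A special case is the sum-of-square-roots problem of deciding whether $\sum_i\sqrt{a_i}\ge b$ for given positive integers.

**Theorem 4.1.** *Let $\bullet\in\{*,2\}$. The following task is equivalent to (FEAS) under polynomial-time Turing reductions. Given rational symmetric matrices $P_1,P_2,P_3$ with $\|P_i\|_2\le2$, compute a matrix whose entries differ by at most $10^{-3}$ from those of some median. One median computation suffices to decide (FEAS).*

The idea is to let two constructions pull one entry of the median in opposite directions. The first has an effect only if (FEAS) has the answer yes. The second always has an effect, but is much weaker.

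We need the following consequence of quantifier elimination [1].

**Proposition 4.2.** *There is a polynomial $p$ with the following property. Let $\mathcal A(x)\succeq0$ be a rational linear matrix inequality of bit size $\ell$. If $\eta^*:=\min\{\eta:\exists x\ \mathcal A(x)+\eta\succeq0\}$ exists and is nonzero, then $|\eta^*|\ge2^{-2^{p(\ell)}}$.*

**Proof:** Write the condition as $\exists x,B:\ \mathcal A(x)+\eta=B^TB$. By [1], it is equivalent to a quantifier-free formula in $\eta$ whose integer coefficients have bit size $2^{\ell^{\mathcal O(1)}}$. The endpoint $\eta^*$ is a root of a nonzero polynomial in this formula, and Cauchy's root bound gives the claim. □

### 4.1 Five Subspaces

A *base* consists of a coordinate space $H$, a coordinate vector $e_0$, and rational subspaces $\mathcal V_2,\mathcal V_3,\mathcal W_1,\mathcal W_2,\mathcal W_3$ with $e_0\in\mathcal V_2$. Put $\mathcal V_1:=\operatorname{span}\{e_0\}$. Let $-L_i^0$ and $U_i^0$ be the orthogonal projections onto $\mathcal V_i^\perp$ and $\mathcal W_i^\perp$.

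A *relation* is a tuple of positive semidefinite matrices $\Phi_i,\Psi_i$ with ranges in $\mathcal V_i,\mathcal W_i$ such that

$$\Phi_2+\Phi_3=\Psi_1+\Psi_2+\Psi_3. \tag{10}$$

The base is *rigid* if it has a relation with $e_0$ in the range of $\Phi_2$. It is *open* if some $W_0$ satisfies $L_i^0\prec W_0\prec U_i^0$ for $i=1,2,3$.

A base without nonzero relations is open. Indeed, the inequality $L_1^0\prec W_0$ is redundant, since $L_1^0\preceq L_2^0$. If the other five have no solution, the separation theorem gives a nonzero positive semidefinite tuple satisfying (10) and $\sum\langle U_i^0,\Psi_i\rangle-\sum\langle L_i^0,\Phi_i\rangle\le0$. Such a tuple is a relation.

**Lemma 4.3.** *From an instance of (FEAS) one can construct in polynomial time a base that is rigid if the answer is yes, and open otherwise.*

**Proof:** 1. Add a first row and column to $Y$, with the equations $Y_{1r}=0$ for $r>1$ and $Y_{11}=\sum_{r>1}Y_{rr}$. We may then assume that $e_1$ lies in the range of every nonzero solution.

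Let $G$ have the rows $e_r^T(A_j\pm I)$, indexed by $(j,r,\pm)$. The diagonal $y$ of $GYG^T$ satisfies

$$\sum_ry_{j,r,+}-\sum_ry_{j,r,-}=4\langle A_j,Y\rangle. \tag{11}$$

From a Sylvester–Hadamard matrix we obtain diagonal sign matrices $\Sigma_1,\dots,\Sigma_s$ with $s\le4mn$, such that $\frac1s\sum_l\Sigma_lB\Sigma_l$ is the diagonal part of $B$ for every $B$. Let $V_+:=(\Sigma_1G,\dots,\Sigma_sG)$, and let $V_-$ have the columns $e_{j,r,+}\pm e_{j,r',-}$ for all $j,r,r'$. Put $V:=(V_+,V_-)$ and $V':=(V_+,-V_-)$. Consider the conditions

$$D=D_1\oplus\dots\oplus D_s\oplus\operatorname{diag}(t)\succeq0,\qquad V'DV^T=0. \tag{12}$$

The equation says that $\sum_l\Sigma_lGD_lG^T\Sigma_l=V_-\operatorname{diag}(t)V_-^T$. If $D\ne0$, then $Y:=\sum_lD_l\ne0$. Comparing diagonals and using (11) shows that $Y$ solves (FEAS).

Conversely, let $Y$ solve (FEAS), and let $z_j$ be the common value of the two sums in (11). Put $D_l:=Y$. Give both columns $e_{j,r,+}\pm e_{j,r',-}$ the weight $s\,y_{j,r,+}y_{j,r',-}/(2z_j)$, or zero if $z_j=0$. This solves (12), with $e_1$ in the range of $D$.

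2. Let $T$ be the diagonal matrix equal to $\ell$ on the $\ell$-th block of $D$, where each entry of $t$ counts as a block. Define $e_0:=(e_1,0)$ and

$$\mathcal V_2:=\{(\xi,0)\},\qquad\mathcal V_3:=\{(0,\xi)\},\qquad\mathcal W_1:=\{(\xi,-T\xi)\},$$

$$\mathcal W_2:=\{(\xi,\xi):V\xi=0\},\qquad\mathcal W_3:=\{(\xi,\xi):V'\xi=0\}.$$

In a relation, we have

$$\Psi_1=\begin{pmatrix}B&-BT\\-TB&TBT\end{pmatrix},\qquad\Psi_2=J\otimes D',\qquad\Psi_3=J\otimes D'',$$

where $B,D',D''\succeq0$ and $VD'=V'D''=0$. The off-diagonal block of (10) gives $D:=D'+D''=BT$. Since $D$ is symmetric, $B$ and $D$ commute with $T$. So $D$ is block diagonal and satisfies (12). If $D=0$, the whole relation vanishes. Hence the base is open if the answer is no.

If the answer is yes, take the solution $D$ of (12) from step 1. Let $\Theta$ be the orthogonal projection onto the range of $D^{1/2}V^T$, and put

$$D':=D^{1/2}(I-\Theta)D^{1/2},\qquad D'':=D^{1/2}\Theta D^{1/2},\qquad B:=DT^{-1}.$$

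Then $VD'=V'D''=0$. We obtain a relation with $\Phi_2=(D+B)\oplus0$ and $\Phi_3=0\oplus(D+TBT)$. The range of $\Phi_2$ contains $e_0$. □

### 4.2 Amplification

An open base may leave only doubly exponentially little room. To amplify it, we attach a *chain* of $k\ge2$ new coordinate vectors $e_1,\dots,e_k$. Write $\xi_j:=\langle\xi,e_j\rangle$ for $0\le j\le k$. With congruences modulo 3 and sums over $1\le j\le k$, define

$$\begin{aligned}\xi^TU_i\xi&:=\xi^TU_i^0\xi+\sum_{j\not\equiv i}\xi_j^2,\\\xi^TL_i\xi&:=\xi^TL_i^0\xi-\frac12\sum_{j\equiv i}(\xi_j-\xi_{j-1})^2-\sum_{j\in\mathcal I_i}\xi_j^2.\end{aligned} \tag{13}$$

Here $\mathcal I_i$ consists of those indices in $\{1,\dots,k\}$ that do not occur in the preceding sum. Then $-I\preceq L_i\preceq0\preceq U_i\preceq I$, and

$$L_i+e_ke_k^T\preceq0\preceq U_i-e_ke_k^T\qquad\text{if }i\not\equiv k. \tag{14}$$

The following lemma is proved in the appendix.

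**Lemma 4.4.** *Let $\mu:=2^{-2^k}$ and $\eta\ge0$. Suppose that $L_i^0+\mu-\eta\preceq W_0\preceq U_i^0-\mu+\eta$ on $H$ for $i=1,2,3$. Then there is a symmetric $W$ with*

$$L_i-\eta+\tfrac1{128}e_ke_k^T\preceq W\preceq U_i+\eta-\tfrac1{128}e_ke_k^T,\qquad i=1,2,3.$$

**Proof of Theorem 4.1:** 1. *Construction.* Attach a chain of length $k\equiv1$ to the base of Lemma 4.3. By Proposition 4.2, we can choose $k$ of polynomial size such that Lemma 4.4 applies with $\eta=0$ whenever the base is open.

As a second base, take $H=\mathbb R$ with all subspaces equal to $\mathbb R$. This base is rigid. Attach to it a chain of length $k'\equiv2$, to be fixed below, and denote the resulting matrices by $L_i',U_i'$. Let $u,u'$ be the last vectors of the two chains, and put

$$S:=uu'^T+u'u^T,\qquad(\theta_1,\theta_2,\theta_3):=(\tfrac1{32},-\tfrac1{32},0).$$

We consider the system

$$\big[(L_i\oplus L_i')+\theta_iS,\ \ (U_i\oplus U_i')+\theta_iS\big],\qquad i=1,2,3, \tag{15}$$

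and the entry $w(W):=u^TWu'$. Let $d$ be the order of this system.

The half-widths of the intervals lie between $0$ and $I$. So (15) can be written in the form (3) with rational $B_i$, in polynomial time. To this end, use symmetric Gaussian elimination, write each pivot $a/b$ as $ab/b^2$, and split $ab$ into squares by its binary expansion. For either norm, Section 2 now provides rational matrices $P_i$ with $\|P_i\|_2\le2$.

2. *A rigid base fixes $w$.* Suppose that the first base is rigid, and let $W$ be a $0$-solution of (15). The lower bounds for $i=2,3$ annihilate $\Phi_i$, and the upper bounds annihilate $\Psi_i$. Hence $\langle W,\Phi_i\rangle\ge0\ge\langle W,\Psi_i\rangle$, and by (10) all these numbers vanish. Positive semidefinite matrices with inner product zero have product zero. It follows that $W\Phi_2=0$, and so $We_0=0$.

Assume that $We_{j-1}=0$ for some $1\le j\le k$. Let $i\equiv j$ and $\tilde W:=W-\theta_iS$, so that $\tilde We_{j-1}=0$. The form of $L_i$ vanishes at $e_{j-1}+e_j$, which gives $e_j^T\tilde We_j\ge0$. On the other hand, $U_ie_j=0$ and $(U_i\oplus U_i')-\tilde W\succeq0$. Therefore $\tilde We_j=0$. By induction, $We_j=0$ for $j<k$, and $w(W)=\theta_1$.

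This argument remains valid for the restriction of (15) to the span of the first base, its chain and $u'$. Applied to the second base, it shows that every $0$-solution of (15) has $w(W)=\theta_2$.

3. *The answer is no.* Let $W$ be given by Lemma 4.4 for the first base, with $\eta=0$. We claim that $(W\oplus0)+\theta_2S$ is a $0$-solution of (15). For $i=2$, the multiples of $S$ cancel. For $i\ne2$, a term $bS$ with $|b|\le\frac1{16}$ remains. It is absorbed by Lemma 4.4 and (14), because

$$\pm bS\preceq\tfrac1{128}uu^T+u'u'^T.$$

By Propositions 2.1 and 2.2, every median therefore yields a $0$-solution. By step 2, this solution has $w=-\frac1{32}$.

4. *The answer is yes.* Apply Lemma 4.4 to the second base with $W_0=0$ and $\eta:=2^{-2^{k'}}$, and call the result $W'$. As in step 3, $(0\oplus W')+\theta_1S$ is an $\eta$-solution of (15). If $12d\eta\le1$, then by Propositions 2.1 and 2.2 every median yields an $\eta'$-solution with $\eta'=\mathcal O(d\sqrt\eta)$.

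Consider the restricted system from step 2 together with the inequality $w\le0$. It is infeasible, and its bit size $\ell$ does not depend on $k'$. By compactness and Proposition 4.2, it stays infeasible if all inequalities are relaxed by less than $2^{-2^{p(\ell)}}$. Choose $k'$ of polynomial size such that $12d\eta\le1$ and $\eta'$ is smaller than this number. Then every median yields $w>0$.

An entrywise error of $10^{-3}$ in the median changes $w$ by at most $2\cdot10^{-3}$. Comparing the computed value with $-\frac1{64}$ thus decides (FEAS).

5. *The converse.* A matrix $X$ is a median if and only if there are symmetric $G_i$ of dual norm at most one with

$$\sum_iG_i=0,\qquad\sum_i\|X-P_i\|_\bullet\le-\sum_i\langle G_i,P_i\rangle.$$

By the equivalences in Subsection 3.5, this is a linear matrix inequality whose unknowns can be polynomially bounded. Add interval constraints on the entries of $X$. Using an oracle for (FEAS), bisect these intervals while keeping the inequality feasible. After polynomially many calls, all intervals have length at most $10^{-3}$. □

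## 5 Conclusions

For symmetric matrices of variable order, the nuclear and spectral median problems (1) have explicit solutions if there are at most two terms. With three terms, they are equivalent to semidefinite programming with bounded unknowns. A small error in the objective corresponds to approximate semidefinite programming. For the median of three matrices, a small error in the entries corresponds to exact feasibility.

These statements are equivalences rather than unconditional lower bounds. They do not affect the efficiency of splitting methods for the $2\times2$ and $3\times3$ tensors of image processing. We leave open the complexity for the Schatten $p$-norms with $1<p<\infty$, $p\ne2$, and whether two Loewner intervals can replace three.

## A Appendix

**Proof of Lemma 4.4:** Let $a_j:=\frac18\,2^{-2^{k-j}}$ for $0\le j\le k$. This sequence is increasing, with

$$a_{j-1}=8a_j^2,\qquad\mu=8a_0,\qquad a_k=\tfrac1{16}.$$

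Define $W$ by

$$\xi^TW\xi:=\xi^TW_0\xi+\sum_{j=0}^{k-1}2a_j\xi_j\xi_{j+1}-4\sum_{j=1}^ka_j^2\xi_j^2.$$

Fix $i$. We bound the mixed term of each edge $\{j,j+1\}$ by multiples of $\xi_j^2$ and $\xi_{j+1}^2$, and call the coefficients the *charges* to these indices. The required reserve $\frac1{128}\xi_k^2=2a_k^2\xi_k^2$ is counted as a charge to $k$ from an additional edge on its right. For the first edge, $\mu a_1^2=a_0^2$ gives

$$2a_0|\xi_0\xi_1|\le\mu\xi_0^2+a_1^2\xi_1^2. \tag{16}$$

The charge $\mu$ to the index $0$ is covered by the assumption on $W_0$.

*Upper bound.* Use (16) for the first edge. Every other edge $\{j,j+1\}$ has an end that is not congruent to $i$. Charge $\frac12$ to this end and $2a_j^2$ to the other. An index $l\ge1$ with $l\not\equiv i$ receives at most $1$, which is covered by $U_i$. An index $l\ge1$ with $l\equiv i$ receives at most $4a_l^2$, which is covered by the diagonal entry of $W$.

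*Lower bound.* Call an edge $\{l-1,l\}$ with $l\equiv i$ a *pair*. Together with the corresponding term of $-L_i$ in (13), a pair contributes

$$2a_{l-1}\xi_{l-1}\xi_l+\tfrac12(\xi_l-\xi_{l-1})^2\ge a_{l-1}(\xi_{l-1}^2+\xi_l^2). \tag{17}$$

If the first edge is not a pair, use (16). Every other edge $\{j,j+1\}$ that is not a pair has an end congruent to $i+1$, and this end lies in $\mathcal I_i$. Charge $\frac14$ to it and $4a_j^2$ to the other end. In addition, the diagonal of $W$ charges $4a_j^2$ to each index $j\ge1$.

An index in $\mathcal I_i$ receives at most $\frac14+\frac14+\frac1{64}<1$, which is covered by $-L_i$. Every other index $j\ge1$ belongs to a pair $\{l-1,l\}$. It receives at most $4a_l^2$ from the diagonal and at most $4a_l^2$ from its remaining edge. Since $8a_l^2=a_{l-1}$, this is covered by (17). □
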